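\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal{F}_{n,K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}

\title{Mixture Density Networks without Chaining: An Elementary Proof of the Kullback--Leibler Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Kullback--Leibler (KL) error bound stated by Ghosh and Barnett for Mixture Density Networks (MDNs) trained by maximum likelihood. The only probabilistic tool is Markov's inequality, applied over a single finite net. A one-variable inequality turns this into a KL bound, and an explicit interpolation formula supplies the approximating network. No result from empirical process theory or approximation theory is invoked. The argument avoids two invalid steps of the original proof, an additive decomposition of the KL divergence and the boundedness of Gaussian log-likelihoods. It also proves more: the number of components disappears from the approximation term, and the estimation term improves from $\sqrt r$ to $r\log^2(e/r)$, where $r$ is the ratio of complexity to sample size.
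\end{abstract}

\section{Introduction}\label{intro}

When one input is compatible with several quite different responses, a regression method has to estimate a whole conditional density. Mixture Density Networks \citep{bishop1994} do so by letting a neural network produce the weights, means and scales of a Gaussian mixture. In their comparison of MDNs with Bayesian neural networks, \citet[Theorem~1]{ghosh2025} state that the maximum likelihood MDN with $K$ components and width $n$, fitted to $N$ observations, satisfies
\begin{equation}\label{eq:main}
\KL(f^*\|\hat f_{n,K})\le C_2Kn^{-2s/d}+C_3\sqrt{\frac{C(n,K,d)+\log(1/\delta)}{N}}
\end{equation}
with probability at least $1-\delta$. Here $f^*$ is a Gaussian mixture whose parameters are $s$-H\"older functions of $d$ covariates, and $C(n,K,d)$ measures the size of the model. Their argument imports a uniform deviation bound \citep{vdv1996} and a network approximation theorem \citep{yarotsky2017}. We know of no later proof of \eqref{eq:main}.

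Two general approaches to likelihood estimators bear on this problem. The first uses chaining and bracketing entropy. It gives Hellinger rates for sieve estimators \citep{wong1995,kaji2026} and, for Gaussian mixtures with covariates, oracle inequalities in a bounded surrogate of the KL divergence \citep{cohen2011,montuelle2013}. The second applies Markov's inequality to a power of the likelihood ratio and controls a R\'enyi divergence \citep{barron1991,zhang2006}. For Gaussian location mixtures, \citet{zhang2009} runs this argument on a single sup-norm net. In either approach, reaching the KL divergence requires control of the upper tail of the log-likelihood ratio, as in Theorem~5 of \citet{wong1995} and the comparison inequalities of \citet{kaji2026}.

We follow the second approach. The closest work in method is that of \citet{grunwald2020}, who combine it with a truncation (``witness'') condition to obtain fast rates for general unbounded losses. Lemma~\ref{lem:scalar} below is an elementary pointwise comparison of the same kind. Our approximating network uses the hat functions of \citet[Proposition~1]{yarotsky2018}, which we analyze through the random-threshold description familiar from the Lov\'asz extension \citep{lovasz1983}.

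The contribution is to reduce these ideas to a brief and complete proof of \eqref{eq:main}. Three observations make this possible. (i) A faster rate is easier to prove: a single net costs logarithmic factors, but $r\log^2(e/r)\le4\sqrt r$ for $r\le1$, so chaining is unnecessary. (ii) Raising the likelihood ratio to a power inversely proportional to the truncation level keeps these logarithms out of the approximation term. (iii) One auxiliary function bounds both the truncation error and the discretization error.

Section~\ref{prelim} fixes notation, and Section~\ref{limit} explains what must be repaired in the original proof. Section~\ref{mdn} records a tail property of MDNs. Section~\ref{theory} proves the theorem, and Section~\ref{discuss} discusses the argument. The three lemmas are proved in Section~\ref{app}.

\section{Preliminaries}\label{prelim}

Let $(X_i,Y_i)_{i=1}^N$ be i.i.d.\ copies of $(X,Y)\in\cX\times\mathbb R$, where $Y$ has conditional density $f^*(y\mid x)>0$. We write $P$ for expectation over $(X,Y)$ and $P_N$ for the sample average, and put $t_+=\max(t,0)$ and $t\wedge T=\min(t,T)$. For a positive conditional density $f$, let
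\[
\ell_f=\log(f^*/f),\qquad\text{so that}\qquad Pe^{-\ell_f}=1.
\]
The KL divergence and the R\'enyi divergence of order two between the joint laws are
\[
\KL(f^*\|f)=P\ell_f,\qquad D_2(f^*\|f)=\log Pe^{\ell_f}.
\]
If $Z$ is a fixed function of $(x,y)$ with $Pe^Z<\infty$, then $e^{NP_NZ}$ has mean $(Pe^Z)^N$. Markov's inequality therefore gives
\begin{equation}\label{eq:markov}
\Pr\big(P_NZ>\log Pe^Z+a\big)\le e^{-Na}\qquad(a>0).
\end{equation}

\section{Limitations of the Original Argument}\label{limit}

Two steps in the proof of \citet{ghosh2025} cannot be retained.
\begin{enumerate}
\item \textbf{Additivity.} The divergence from $f^*$ to $\hat f_{n,K}$ is written as a sum of divergences through an intermediate network. This fails even as an upper bound. Along $\mathcal N(0,1)$, $\mathcal N(1,1)$, $\mathcal N(2,1)$, each step has divergence $1/2$, while the endpoints have divergence $2$.
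\item \textbf{Boundedness.} The functions $\log f$ are treated as uniformly bounded, although $\log f(y\mid x)\to-\infty$ as $|y|\to\infty$ for every Gaussian mixture.
\end{enumerate}
A repair along the original lines would transfer the covering bound from densities to their logarithms, apply chaining, and add a concentration inequality for suprema of unbounded processes. Our proof never bounds $\sup_f|(P_N-P)\log f|$.

\section{Mixture Density Networks}\label{mdn}

An MDN specifies a conditional density
\[
f(y\mid x)=\sum_{k=1}^K\pi_k(x)\,\phi\big(y;\mu_k(x),\sigma_k^2(x)\big),
\]
where $\phi$ is the normal density and $(\pi_k(x))_k$ is a probability vector. Suppose that $f$ and $f^*$ are such mixtures, with means in $[-B,B]$ and scales in $[\sigma_{\min},\sigma_{\max}]$. Each component density, and hence each mixture, lies between $(2\pi\sigma_{\max}^2)^{-1/2}e^{-(y^2+B^2)/\sigma_{\min}^2}$ and $(2\pi\sigma_{\min}^2)^{-1/2}$. Thus there are $b>0$ and $\theta\in(0,1]$, depending only on $B,\sigma_{\min},\sigma_{\max}$, such that $V(y)=b(1+y^2)$ satisfies
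\begin{equation}\label{eq:env}
f\ge e^{-V},\qquad \ell_f\le V,\qquad Pe^{\theta V}\le2.
\end{equation}
The last inequality holds for small $\theta$ by dominated convergence, because $|Y|$ is stochastically dominated by $B+\sigma_{\max}|\xi|$ with $\xi$ standard normal.

\section{Theoretical results}\label{theory}

We work in the setting of \citet{ghosh2025}, with the conventions used in their lemmas written into the assumptions.

\paragraph{Assumptions.}
\begin{itemize}
\item[(A1)] (\textbf{Truth}). The set $\cX\subset\mathbb R^d$ is compact, and $f^*$ is a mixture of $M$ Gaussians. Each of its parameter functions $u\in\{\pi_m,\mu_m,\sigma_m\}$ satisfies $|u(x)-u(x')|\le L\|x-x'\|_\infty^s$.
\item[(A2)] (\textbf{Non-degeneracy}). The true weights lie in $[\varepsilon,1-\varepsilon]$ and the true scales in $[\sigma_{\min},\sigma_{\max}]$, with $\varepsilon,\sigma_{\min}>0$.
\item[(A3)] (\textbf{Model}). For $K\ge M$, the class $\cF$ consists of $K$-component mixtures whose parameter functions are ReLU networks of width at most $n$. Their scales lie in $[\sigma_{\min},\sigma_{\max}]$ and their means in $[-B,B]$, where $B$ also bounds the true means. The complexity $C(n,K,d)\ge1$ bounds the covering numbers:
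\[
\log\mathsf N(\eta,\cF,\|\cdot\|_\infty)\le C(n,K,d)\log(1/\eta),\qquad 0<\eta\le1/2.
\]
\item[(A4)] (\textbf{Estimator}). The estimator $\hat f_{n,K}$ maximizes $P_N\log f$ over $\cF$.
\end{itemize}

The H\"older condition is that of their Lemma~2, and the covering condition is that of their Lemma~4. The ranges in (A3) replace their use of uniformly bounded log-densities; Remark (ii) explains the role of $B$. The fitted weights need no lower bound. As in the original proof, any restriction on depth or network weights that makes the covering numbers finite is understood to leave the approximating network in the class. Here that network is the one in Lemma~\ref{lem:relu}.

Two lemmas handle approximation, and a third handles estimation.

\begin{lemma}[Range-preserving ReLU interpolation]\label{lem:relu}
Let each coordinate of $u:\cX\to\mathbb R^p$ satisfy the H\"older condition in (A1), and let $D$ be the sup-norm diameter of $\cX$. For $n\ge2^{d+1}d$ there is a ReLU network $\tilde u$, with $\lceil\log_2d\rceil+2$ hidden layers of width at most $n$, that maps $\cX$ into the convex hull of $u(\cX)$ and satisfies
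\[
\sup_{x\in\cX}\|\tilde u(x)-u(x)\|_\infty\le L(6D)^s(2d/n)^{s/d}.
\]
\end{lemma}
\begin{proof}
Section~\ref{proof:relu} gives the construction.
\end{proof}

\begin{lemma}[Parameter error controls R\'enyi divergence]\label{lem:renyi}
Assume (A1)--(A2). Let $f_0$ be an $M$-component Gaussian mixture whose parameter functions are uniformly within $\Delta\le\min(\varepsilon/2,\sigma_{\min}/12)$ of those of $f^*$. Then
\[
D_2(f^*\|f_0)\le\big(2\varepsilon^{-2}+44\sigma_{\min}^{-2}\big)\Delta^2.
\]
\end{lemma}
\begin{proof}
Section~\ref{proof:renyi} contains the computation.
\end{proof}

\begin{lemma}[Truncated exponential inequality]\label{lem:scalar}
For all $T\ge1$ and $t\in\mathbb R$,
\[
e^{-t/(4T)}\le1+\frac{e^{-t}-1-(t\wedge T)}{8T}.
\]
\end{lemma}
\begin{proof}
One differentiation suffices; it is carried out in Section~\ref{proof:scalar}.
\end{proof}

\begin{theorem}[KL convergence of the maximum likelihood MDN]\label{thm:mdn}
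Assume (A1)--(A4), let $\delta\in(0,1)$, and put $r=\{C(n,K,d)+\log(1/\delta)\}/N$. With probability at least $1-\delta$,
\[
\KL(f^*\|\hat f_{n,K})\le C_2Kn^{-2s/d}+C_3\sqrt r .
\]
If $r\le1$, then on the same event
\begin{equation}\label{eq:fast}
\KL(f^*\|\hat f_{n,K})\le C_2n^{-2s/d}+\tfrac14C_3\,r\log^2(e/r).
\end{equation}
The constants $C_2,C_3$ depend only on $s,d,L,\operatorname{diam}(\cX),\varepsilon,\sigma_{\min},\sigma_{\max}$ and $B$.
\end{theorem}

\begin{proof}
Write $\hat f=\hat f_{n,K}$ and $C=C(n,K,d)$. By \eqref{eq:env} and Jensen's inequality, $\KL(f^*\|\hat f)\le PV\le1/\theta$ always. After enlarging $C_2$ and $C_3$, we may therefore assume that $r\le1$ and that $n$ exceeds a fixed constant. Since $\sqrt r\log^2(e/r)\le16e^{-3/2}<4$ on $(0,1]$, it suffices to prove \eqref{eq:fast}.

(i) \textit{The comparison network.} Apply Lemma~\ref{lem:relu} to $u=(\pi_m,\mu_m,\sigma_m)_{m\le M}$. Convex combinations preserve probability vectors and the ranges of the means and scales, so $\tilde u$ defines a mixture $f_0$. Splitting one component into $K-M+1$ equal parts shows that $f_0\in\cF$. By Lemma~\ref{lem:renyi}, $2D_2(f^*\|f_0)\le C_2n^{-2s/d}$.

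(ii) \textit{One net.} Set
\[
T=\theta^{-1}\log(e/r),\qquad W=\log\big(1+e^{V-T}\big).
\]
Then $T\ge1/\theta\ge1$. Since $(1+v)^\theta\le1+v^\theta$ for $v\ge0$, Jensen's inequality and \eqref{eq:env} give
\begin{equation}\label{eq:W}
\theta PW\le\log Pe^{\theta W}\le2e^{-\theta T}\le r.
\end{equation}
Take a minimal cover of $\cF$ by balls of radius $e^{-T}/2$ and pick a member of $\cF$ in each. This yields an $e^{-T}$-net $\cG\subset\cF$ with $\log|\cG|\le2CT$. If $f,g\in\cF$ and $\|f-g\|_\infty\le e^{-T}$, then \eqref{eq:env} shows that $f/g$ and $g/f$ are at most $1+e^{V-T}$. Hence
\begin{equation}\label{eq:both}
|\ell_f-\ell_g|\le W,\qquad\text{and also}\qquad \ell_g-(\ell_g\wedge T)\le(V-T)_+\le W.
\end{equation}

(iii) \textit{One union bound.} Put $t=\ell_g$ in Lemma~\ref{lem:scalar} and integrate. Because $Pe^{-\ell_g}=1$,
\[
\log Pe^{-\ell_g/(4T)}\le-\frac{P(\ell_g\wedge T)}{8T}.
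\]
Let $a=N^{-1}\log\{(|\cG|+2)/\delta\}$, so that $a\le4Tr$. Apply \eqref{eq:markov} to the $|\cG|+2$ functions $\ell_{f_0}$, $\theta W$ and $-\ell_g/(4T)$, $g\in\cG$. With probability at least $1-\delta$, for all $g\in\cG$,
\begin{equation}\label{eq:event}
P_N\ell_{f_0}\le D_2(f^*\|f_0)+a,\qquad \theta P_NW\le r+a,\qquad P(\ell_g\wedge T)\le2P_N\ell_g+8Ta.
\end{equation}
On this event, choose $g\in\cG$ within $e^{-T}$ of $\hat f$. Then
\begin{align*}
\KL(f^*\|\hat f)
&\le P(\ell_g\wedge T)+2PW &&\text{by \eqref{eq:both}}\\
&\le2P_N\ell_g+8Ta+2PW &&\text{by \eqref{eq:event}}\\
&\le2P_N\ell_{f_0}+2P_NW+8Ta+2PW &&\text{by \eqref{eq:both} and (A4)}\\
&\le2D_2(f^*\|f_0)+12Ta+4Tr &&\text{by \eqref{eq:W} and \eqref{eq:event}}\\
&\le C_2n^{-2s/d}+52T^2r.
\end{align*}
This is \eqref{eq:fast} with $C_3=208/\theta^2$.
\end{proof}

The remarks below concern the scope of the theorem. The proof does not use them.

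(i) The bound \eqref{eq:fast} improves the overall rate. If $C(n,K,d)$ is of order $n$ up to logarithms, the best width gives $N^{-2s/(2s+d)}$ in \eqref{eq:fast} and $N^{-2s/(4s+d)}$ in \eqref{eq:main}, again up to logarithms.

(ii) The bound on the fitted means serves only to make the constants uniform over classes. Without it, \eqref{eq:env} and hence the theorem still hold, with constants depending on the class. Indeed, for any $f$ and $x$, some component $k$ has weight at least $1/K$, so $f(\mu_k(x)\mid x)\ge\kappa:=(K\sqrt{2\pi}\,\sigma_{\max})^{-1}$. The members of a finite $\kappa/2$-net in $\cF$ have continuous, hence bounded, means. They are therefore all below $\kappa/2$ when $|y|$ exceeds some $R$. Thus $|\mu_k(x)|\le R$, and this one component gives the required lower bound on $f$.

Uniform constants are impossible without some such bound. Let $X$ be uniform on $[0,1]$, and let the class consist of $f^*=\mathcal N(0,1)$ and $g=\mathcal N(\beta(1-2Nx)_+,1)$, each written as two identical components. Its complexity is $1$. With probability at least $1/2$, no $X_i$ is below $1/(2N)$, and then $g$ maximizes the likelihood. Yet $\KL(f^*\|g)=\beta^2/(12N)$ is unbounded in $\beta$.

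(iii) Smoothness enters only through Lemma~\ref{lem:relu}. If H\"older smoothness of order $s>1$ on $[0,1]^d$ is instead defined through derivatives, that lemma can be replaced by Theorem~5 of \citet{schmidt2020}. For large $n$, it gives uniform error $O(n^{-s/d})$ with width at most $n/M$ and depth $O(\log n)$. Clip the resulting means and scales to their ranges, and define the last weight as one minus the sum of the others. The rest of the proof is unchanged.

(iv) Theorem~2 of \citet{ghosh2025} is a separate claim about Bayesian networks, with prior $\pi$ and a variational distribution $q^*$. It bounds the KL error of the posterior predictive density by $C_2Kn^{-2s/d}+\{\KL(q^*\|\pi)+\log(1/\delta)\}/N$. We do not prove it, and as a bound holding with probability $1-\delta$ it is false. Let $\pi$ be uniform on two networks representing $f^*=\mathcal N(0,1)$ and $\mathcal N(1,1)$, and let the variational family consist of all laws on this pair. Then $\KL(q^*\|\pi)\le\log2$, so for $\delta=e^{-N/5}$ the claimed bound tends to $1/5$ as $n,N\to\infty$. The event $\bar Y\ge3/5$ has probability $e^{-9N/50+o(N)}>\delta$. On it, the posterior odds in favor of $\mathcal N(1,1)$ are at least $e^{N/10}$, and the KL error tends to $1/2$.

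\section{Discussion}\label{discuss}

The estimation argument uses only the covering bound and the envelope \eqref{eq:env}. It therefore applies to any class of conditional densities with these two properties, giving an error of at most $2D_2(f^*\|f_0)+52\theta^{-2}r\log^2(e/r)$ for any fixed member $f_0$ and $r\le1$. The Gaussian form and the network architecture are needed only to verify \eqref{eq:env} and to find a good $f_0$.

Exact maximization is not essential either, since (A4) is used once, to compare $\hat f$ with $f_0$. A fitted network whose average log-likelihood falls short of that of $f_0$ by at most $\gamma$ obeys the same bounds with $2\gamma$ added. We have not addressed whether gradient training finds such a network, or whether the logarithms in \eqref{eq:fast} are necessary.

\section{Appendix: Proofs of the Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:relu} (Range-preserving ReLU interpolation)}\label{proof:relu}

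\begin{proof}
After translating and rescaling, assume that $\cX\subset[0,1]^d$ and that the H\"older constant is $LD^s$. Let $J\ge1$ be the largest integer with $2d(J+1)^d\le n$. Then $n<2d(3J)^d$. For $z\in\{0,\dots,J\}^d$ define
\[
h_z(x)=\Big(1-\max_i(Jx_i-z_i)_+-\max_i(z_i-Jx_i)_+\Big)_+ .
\]
Let $U$ be uniform on $[0,1)$. The random grid point $(\lfloor Jx_i+U\rfloor)_{i\le d}$ equals $z$ exactly when
\[
\max_i(z_i-Jx_i)_+\le U<1-\max_i(Jx_i-z_i)_+,
\]
an event of probability $h_z(x)$. Hence $\sum_zh_z=1$ on $[0,1]^d$.

Discard those $h_z$ that vanish on $\cX$. For each remaining $z$, choose $x_z\in\cX$ with $h_z(x_z)>0$, and set
\[
\tilde u(x)=\sum_zh_z(x)\,u(x_z).
\]
For $x\in\cX$ this is a convex combination of values of $u$. If $h_z(x)>0$, then both $x$ and $x_z$ are within $1/J$ of $z/J$. The error is therefore at most $LD^s(2/J)^s\le L(6D)^s(2d/n)^{s/d}$.

To compute $h_z$, use one layer for the $2d$ inner positive parts, $\lceil\log_2d\rceil$ layers for pairwise maxima via $\max(v,w)=v_++(w-v)_+$ for $v,w\ge0$, and one layer for the outer positive part. No layer needs more than $2d$ units. Running these blocks in parallel gives width at most $2d(J+1)^d\le n$.
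\end{proof}

\subsection{Proof of Lemma~\ref{lem:renyi} (Parameter error controls R\'enyi divergence)}\label{proof:renyi}

\begin{proof}
Fix $x$, and write $f^*=\sum_m\pi_m\phi_m$ and $f_0=\sum_m\tilde\pi_m\tilde\phi_m$. By the Cauchy--Schwarz inequality,
\[
\int\frac{(f^*)^2}{f_0}\,dy\le\sum_m\frac{\pi_m^2}{\tilde\pi_m}\int\frac{\phi_m^2}{\tilde\phi_m}\,dy.
\]
Since $\tilde\pi_m\ge\varepsilon/2$ and $M\le1/\varepsilon$,
\[
\sum_m\frac{\pi_m^2}{\tilde\pi_m}=1+\sum_m\frac{(\pi_m-\tilde\pi_m)^2}{\tilde\pi_m}\le e^{2\Delta^2/\varepsilon^2}.
\]
Put $\rho=1-\sigma_m^2/\tilde\sigma_m^2$. From $\tilde\sigma_m\ge\sigma_{\min}/2\ge\Delta$ we get $|\rho|\le3\Delta/\tilde\sigma_m\le6\Delta/\sigma_{\min}\le1/2$. Completing the square gives
\[
\int\frac{\phi_m^2}{\tilde\phi_m}\,dy
=\frac1{\sqrt{1-\rho^2}}\exp\Big\{\frac{(\mu_m-\tilde\mu_m)^2}{\tilde\sigma_m^2(1+\rho)}\Big\}
\le\exp\Big\{\rho^2+\frac{8\Delta^2}{\sigma_{\min}^2}\Big\}
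\le e^{44\Delta^2/\sigma_{\min}^2}.
\]
Multiply the two bounds, average over $X$, and take logarithms.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scalar} (Truncated exponential inequality)}\label{proof:scalar}

\begin{proof}
Let $H(t)$ be the right side minus the left side. Then $H$ is continuous, $H(0)=0$, and for $t\ne T$,
\[
4T\,H'(t)=e^{-t/(4T)}-\tfrac12\big(e^{-t}+\mathbf 1\{t<T\}\big).
\]
For $t<0$ this is nonpositive, because $e^{-t/(4T)}\le e^{-t/2}\le(e^{-t}+1)/2$. For $0<t<T$ it is nonnegative: convexity gives $e^{-t}\le1-(1-e^{-T})t/T\le1-t/(2T)$, so $(e^{-t}+1)/2\le1-t/(4T)\le e^{-t/(4T)}$. For $t>T$ it is nonnegative because $e^{-t/(4T)}\ge e^{-t}$. Thus $H$ attains its minimum at $0$.
\end{proof}

\end{document}
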